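\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\title{Elementary Proofs for\\Homeomorphic Auto-Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Haan and Falorsi showed that an encoder which is a homeomorphism on a topologically non-trivial data manifold cannot be continuous everywhere, and gave a construction intended to be continuous almost everywhere. We give elementary proofs of both halves. The obstruction follows from one explicit homotopy. This is simpler than their proof, but it is a textbook argument, and we do not improve on the textbook. Our contribution is to the existence half, where a covering by boxes replaces the embedding, Rademacher, envelope and Tietze theorems. The covering also determines exactly which embeddings admit such an encoder. Finally, we prove their lemma on the metric projection without taking a derivative.
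\end{abstract}

\section{Introduction}

When data lies on a known manifold inside a high dimensional space, that manifold is a natural latent space. A good encoder then matches data points with latent points one to one, and continuously in both directions. Such an encoder is called \emph{homeomorphic}. \citet{esmaeili2023} study the difficulty of training one, and \citet{kvalheim2024} study what remains possible when the latent space is Euclidean instead.

The encoder must also be defined away from the data. \citet{dehaan2018} make two claims about its behaviour there. The first, their Theorem~1 and Corollary~2, is an obstruction: a non-trivial homotopy group of the manifold forces a discontinuity. They prove it with induced homomorphisms of homotopy groups. The second, their Section~3, is that the discontinuities can be kept to a set of measure zero. For this they embed the manifold in a second Euclidean space, control the nearest point map with Rademacher's theorem and the envelope theorem, and link the two spaces with Tietze's theorem.

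For the obstruction, it is enough to interpolate linearly between data points and encode the result. This gives the full theorem without any algebra. It is the classical proof that a retract of a contractible space is contractible \citep[Chapter~0, Exercise~9]{hatcher2002}, written out for $\R^n$. We have found nothing simpler, so for their Theorem~1 taken alone we match the simplest known proof and do not beat it.

For existence, the simplification comes from asking less of the encoder. It need not return a \emph{nearest} data point, since a point at most twice as far away serves as well. Unlike a nearest point, such a point can be held fixed on a small box. Jumps then occur only on faces of boxes, and the only measure theory needed is that countably many hyperplanes form a null set. Attaching a nearby point of a set to each cell of a cover of its complement is an idea from the extension theorems of \citet{whitney1934} and \citet{dugundji1951}. Because jumps are allowed, we can drop their local finiteness and their partitions of unity. For a related result on piecewise continuous retractions onto spheres, see \citet{sieg2025}.

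\section{A continuous encoder contracts the manifold}

Let $\M$ be a non-empty path connected manifold, let $i:\M\to\X:=\R^n$ be a topological embedding, and write $\X':=i(\M)$. A \emph{homeomorphic encoder} is a function $\psi:\X\to\M$ whose restriction to $\X'$ is a homeomorphism onto $\M$. We write $s:\M\to\X'$ for the inverse of this restriction. Thus $s$ is continuous and $\psi\circ s=\id_\M$. If $\psi$ is continuous, then $s\circ\psi$ is by definition a retraction of $\X$ onto $\X'$.

\begin{thm}\label{thm:contract}
If a homeomorphic encoder $\psi$ is continuous, then $\M$ is contractible. For every $k$, $\pi_k(\M)$ is trivial, and hence isomorphic to a subgroup of $\pi_k(\X)$.
\end{thm}
\begin{proof}
For any base point $m_0\in\M$, the homotopy
\[
H_t(m):=\psi\big((1-t)\,s(m)+t\,s(m_0)\big),\qquad 0\le t\le 1,
\]
runs from $\id_\M$ to the constant map $m_0$ and fixes $m_0$. So $H_t\circ f$ is a based null-homotopy of any based map $f:S^k\to\M$.
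\end{proof}

The formula also says where to look for a discontinuity.

\begin{cor}\label{cor:segment}
If some $\pi_k(\M)$ is non-trivial, then no homeomorphic encoder $\psi$ is continuous. In fact, every $x_0\in\X'$ is joined to some $x_1\in\X'$ by a segment containing a discontinuity of $\psi$.
\end{cor}
\begin{proof}
With $m_0=\psi(x_0)$, the formula for $H$ evaluates $\psi$ only on such segments. If none of them contained a discontinuity, $H$ would still be continuous and every $\pi_k(\M)$ would be trivial.
\end{proof}

\begin{rem}
In their Corollary~8, de Haan and Falorsi reuse the subgroup statement with an arbitrary space in place of $\R^n$. In that generality the homomorphism $[f]\mapsto[s\circ f]$ is injective, because $\psi$ carries a based null-homotopy of $s\circ f$ to one of $f$. This is their own argument in other words.
\end{rem}

\section{Construction of the encoder}

We next show that the unavoidable discontinuities can be confined to a null set, always in the sense of Lebesgue measure. For a non-empty set $A\subseteq\R^N$ we write $d_A(x):=\inf_{a\in A}\|x-a\|$, which is a continuous function of $x$. A \emph{box} is a product of bounded open intervals with rational endpoints.

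\subsection{A retraction from boxes}

\begin{lem}\label{lem:boxes}
Let $A\subseteq\R^N$ be non-empty and let $U:=\{d_A>0\}$. There is a map $r:A\cup U\to A$ that fixes $A$ pointwise, is continuous at every point of $A$, and is constant near every point of $U$ whose coordinates are all irrational.
\end{lem}
\begin{proof}
Call a box \emph{good} if there is a point $a\in A$ such that
\[
\|x-a\|<2\,d_A(x)\qquad\text{for all $x$ in the box.}
\]
The good boxes cover $U$: at any $x\in U$ this inequality holds for some $a$, and by continuity it persists near $x$. List them as $Q_1,Q_2,\dots$, with corresponding points $a_1,a_2,\dots$. For $x\in A$ put $r(x):=x$. For $x\in U$ put
\[
r(x):=a_k,\qquad\text{where $Q_k$ is the first good box containing $x$.}
\]

If $x\in U$ has only irrational coordinates, it lies on the boundary of no box. Then $Q_k\setminus\bigcup_{l<k}\overline{Q_l}$ is an open neighbourhood of $x$ in $U$ on which $r=a_k$. Continuity at a point $a\in A$ follows from
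\[
\|r(x)-a\|\le 2\,d_A(x)+\|x-a\|\le 3\,\|x-a\|.\qedhere
\]
\end{proof}

De Haan and Falorsi treat $\X'$ as closed in their construction, which is automatic for compact $\M$. Under that hypothesis the lemma already gives the encoder.

\begin{thm}\label{thm:exist}
If $\X'$ is closed, there is a homeomorphic encoder that is continuous at every point of $\X'$ and at almost every point of $\X$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:boxes} to $A=\X'$, so that $A\cup U=\X$, and let $\psi:=i^{-1}\circ r$. On $\X'$ this is the homeomorphism $i^{-1}$. Its discontinuities avoid $\X'$ and lie in the countably many hyperplanes on which some coordinate has a fixed rational value.
\end{proof}

This completes the proofs of the obstruction and of existence. The next two subsections are refinements.

\subsection{Embeddings that are not closed}

Some hypothesis on the embedding is needed, and the same lemma identifies it.

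\begin{cor}\label{cor:frontier}
A homeomorphic encoder that is continuous almost everywhere exists if and only if $F:=\overline{\X'}\setminus\X'$ is null.
\end{cor}
\begin{proof}
Suppose that a homeomorphic encoder $\psi$ is continuous at $x\in\overline{\X'}$, and take $x_l\in\X'$ with $x_l\to x$. Then $x_l=s(\psi(x_l))\to s(\psi(x))$, so $x\in\X'$. Hence $\psi$ is discontinuous at every point of $F$, and the condition is necessary.

Conversely, $\X'$ is locally compact and therefore open in its closure, so $F$ is closed. Lemma~\ref{lem:boxes} defines $i^{-1}\circ r$ on the open set $\X\setminus F$, where it is continuous almost everywhere. Giving it a constant value on $F$ creates no discontinuity outside $F$.
\end{proof}

The condition can fail. If $K\subseteq[0,1]$ is a Cantor set of positive measure, then $\X'=\R^2\setminus(K\times[0,1])$ is a path connected surface with $F=K\times[0,1]$.

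\subsection{Factoring through a map $\X\to\Y$}

De Haan and Falorsi want the encoder in the form $\phi\circ\xi$. Here $\phi:\Y\to\M$ is designed from $\M$ alone, $\Y$ is Euclidean, and $\xi:\X\to\Y$ is continuous, so that a network can approximate it.

Fix any closed embedding $j:\M\to\Y:=\R^N$; theirs has $N=2\dim\M+1$. Applying Theorem~\ref{thm:exist} and its proof to $j$ gives a map $\phi:\Y\to\M$ such that
\begin{equation}\label{eq:phi}
\phi\circ j=\id_\M,\quad\text{and $\phi$ is continuous off a null set disjoint from $j(\M)$.}
\end{equation}
Only to find $\xi$ for this prescribed $\phi$ do we need Tietze's theorem: a continuous real function on a closed subset of a metric space extends continuously to the whole space \citep[Theorem~35.1]{munkres2000}.

\begin{lem}\label{lem:factor}
Let $\phi$ satisfy \eqref{eq:phi} and let $\X'$ be closed. There is a continuous $\xi:\X\to\Y$ such that $\phi\circ\xi$ has all the properties in Theorem~\ref{thm:exist}.
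\end{lem}
\begin{proof}
Extend $j\circ i^{-1}:\X'\to\Y$ coordinatewise to a continuous map $\xi_0:\X\to\Y$. For $v\in\Y$ let
\[
\xi_v(x):=\xi_0(x)+d_{\X'}(x)\,v .
\]
Each $\phi\circ\xi_v$ equals $i^{-1}$ on $\X'$ and is continuous at every point of $\X'$.

The discontinuity set $D$ of $\phi$ is null and, like every discontinuity set of a map between metric spaces, Borel. For $x\notin\X'$, the set $\{v:\xi_v(x)\in D\}$ is a translated and rescaled copy of $D$, so it is null. By Fubini's theorem, almost every $v$ satisfies $\xi_v(x)\notin D$ for almost every $x\notin\X'$. Take $\xi:=\xi_v$ for such a $v$.
\end{proof}

\begin{rem}
The original construction uses $\xi_0$ itself, but an arbitrary extension need not work. Let $\M=S^1\subseteq\R^2$ and $\phi(y)=y/\|y\|$, with $\phi(0)=e_1$. Take a closed ball disjoint from $\X'$, and in its interior a compact nowhere dense set $K$ of positive measure. Tietze's theorem allows an extension with $\xi_0(x)=-d_K(x)\,e_1$ on this ball. Then $\phi\circ\xi_0$ is $e_1$ on $K$ and $-e_1$ on the rest of the ball, so it is discontinuous on all of $K$.
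\end{rem}

\section{The metric projection without derivatives}

Nearest points played no role above. For completeness we also prove Lemma~3 of \citet{dehaan2018}, so that their choice of $\phi$ is covered too.

Uniqueness of nearest points almost everywhere is due to \citet{erdos1945}, and the usual short proof uses Rademacher's theorem \citep[Lemma~12 and Remark~13]{hajlasz2020}. We borrow instead a splitting by a coordinate and two rational thresholds. It appears in Haj{\l}asz's account of a theorem of \citet{zajicek1979}, where it is applied to the one-sided derivatives of a convex function. Applied to the closed set itself, it gives uniqueness and continuity together.

\begin{lem}\label{lem:projection}
Let $C\subseteq\R^N$ be closed and non-empty. There is a null set $E$ such that each $x\notin E$ has a unique nearest point in $C$, and every map $p:\R^N\to C$ that selects nearest points is continuous at each $x\notin E$.
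\end{lem}
\begin{proof}
Consider a coordinate $k$ and rationals $\alpha<\beta$ for which
\[
A:=\{y\in C:y_k\le\alpha\},\qquad B:=\{y\in C:y_k\ge\beta\}
\]
are both non-empty. Let $t>0$. Taking infima over $y\in A$ and over $y\in B$ in
\[
\|x+te_k-y\|^2=\|x-y\|^2+2t(x_k-y_k)+t^2
\]
shows that $d_A^2-d_B^2$ grows by at least $2t(\beta-\alpha)$ from $x$ to $x+te_k$. So the closed set $\{d_A=d_B\}$ meets each line parallel to $e_k$ at most once, and is null by Fubini's theorem. Let $E$ be the union of these countably many sets.

Suppose that a selection $p$ is discontinuous at $x$. Then for some $k$ and rationals $\alpha<\beta$, every neighbourhood of $x$ contains a point where $p_k\le\alpha$ and a point where $p_k\ge\beta$. At the first $d_A=d_C$, and at the second $d_B=d_C$. By continuity $d_A(x)=d_C(x)=d_B(x)$, so $x\in E$.

If $x$ has two nearest points, there are two selections that differ only at $x$. They cannot both be continuous there, so again $x\in E$.
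\end{proof}

A selection is also continuous at each $c\in C$, since $\|p(x)-c\|\le2\|x-c\|$. With $C=j(\M)$, the map $\phi:=j^{-1}\circ p$ therefore satisfies \eqref{eq:phi}, and Lemma~\ref{lem:factor} applies to it.

\section{Application to rotations}

The manifold $SO(3)$ has fundamental group $\mathbb{Z}/2\mathbb{Z}$. By Corollary~\ref{cor:segment}, a homeomorphic pose encoder is discontinuous at some linear blend of two data points, and one of the two may be chosen freely. Since $SO(3)$ is compact, all its embeddings are closed. By Lemma~\ref{lem:factor}, one fixed map $\phi:\R^{3\times3}\to SO(3)$, preceded by a suitable continuous $\xi$, gives an almost everywhere continuous homeomorphic encoder for each of them.

\section{Conclusions and future work}

The obstruction to a continuous encoder needs only a straight-line homotopy, and the existence of an almost everywhere continuous one needs only a list of boxes. The first argument is classical. The second is the simplest proof of existence that we know, and it works for every embedding for which the statement is true.

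The box encoder is a tool for proofs. Away from the data its derivative vanishes almost everywhere, so it gives gradient descent nothing to follow. It would be useful to have an equally short general construction with informative gradients.

\end{document}
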